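# Exact gradient Lipschitz constants for shallow nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of gradient descent can be set from the gradient Lipschitz constant of the training loss. Tholeti and Kalyani estimated this constant for shallow feedforward networks. In this work, it is determined exactly for a single hidden layer sigmoid network and one data point, for every width k ≥ 2 and every label. For a data set, the formula yields a computable bound which is exact for orthogonal inputs and is within a factor 1.54 of the true constant whenever the labels lie in the range of the network. Some constant factor is unavoidable, since approximating the constant arbitrarily well is shown to be NP-hard. For one ReLU layer, a learning rate threshold for non-divergence is proved, and it is exact for symmetric inputs. Bounds for two hidden layers are also derived, together with lower bounds.

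## I. Introduction

The learning rate of Gradient Descent (GD) is commonly selected by a black-box search, in which every candidate costs a training run. Classical theory offers a cheaper route, since a bound on the curvature of the loss certifies a whole interval of learning rates [2]. Tholeti and Kalyani [1] followed this route for networks with one or two hidden layers. Their main estimate, for $k$ sigmoid neurons and one data point $(x,y)$, bounds the gradient Lipschitz constant by

$$\min\Big(\frac{|k-y|}{10}+\frac{k}{16},\ 0.1176(k-1)+\frac{|y|}{10}+0.077\Big)\|x\|^2. \tag{1}$$

For a data set, they average (1) over the points.

Upper bounds for shallow networks with fixed output weights have since been used to study generalization [3] and global convergence [4]. Estimates of the network Jacobian through the spectral norm of the data appear in [5]. More recently, Mu and Klabjan [6] proved a polynomial smoothness bound for any depth, and Omae et al. [7] bounded the Hessian spectrum of the cross-entropy loss. All of these are upper estimates. To our knowledge, neither the optimal constant nor the complexity of computing it has been determined. The NP-hardness result in [8] concerns a different quantity, the Lipschitz constant of the network in its input.

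### A. Motivation

An upper bound alone does not tell the user how much of the learning rate is being given away. The usual derivation also bounds the Gauss–Newton part and the residual part of the Hessian separately. These two parts are large at different weights and in different directions, so the optimal constant can only be found by treating them together.

### B. Contributions

Firstly, (1) is replaced by the exact constant (Theorem 1). This also shows that (1) is too small for labels near $k$. Secondly, a bound for data sets is derived, with conditions for equality and an approximation guarantee of 1.54 (Theorem 2). The averaged form of (1) can be too large by a factor proportional to the input dimension. Thirdly, the constant is shown to have no polynomial-time approximation scheme unless P = NP (Theorem 3). Finally, the other three architectures of [1] are treated (Theorems 4–6).

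### C. Notation

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,N$, with $x_i\ne0$. An average over $i$ is written $\langle\cdot\rangle$. We put $\Sigma=\langle x_ix_i^T\rangle$ and $\lambda=\lambda_{\max}(\Sigma)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. The sigmoid is $\sigma(z)=1/(1+e^{-z})$, and

$$\kappa=\max|\sigma''|=1/(6\sqrt3)=0.0962\ldots$$

## II. Definitions and Background

**Definition 1.** For a twice continuously differentiable loss $l$, let

$$\alpha^*=\sup_w\|\nabla^2l(w)\|,\qquad \alpha^+=\sup_w\lambda_{\max}(\nabla^2l(w)).$$

The number $\alpha^*$ is the least Lipschitz constant of $\nabla l$. The two numbers are identified in [1], but they can differ, and we compute both. Descent requires only the smaller one.

**Lemma 1** ([2]). *If $\alpha\ge\alpha^+$ and $\eta>0$, then*

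$$l(w-\eta\nabla l(w))\le l(w)-\eta(1-\eta\alpha/2)\|\nabla l(w)\|^2.$$

Two further published results will be used.

**Lemma 2** (Guruswami and Raghavendra [9]). *For every $\varepsilon\in(0,1/2)$, given a system of linear equations with integer coefficients, it is NP-hard to distinguish between these cases: some integer assignment satisfies at least a fraction $1-\varepsilon$ of the equations; no real assignment satisfies more than half of them.*

**Lemma 3** (Meshulam [10]; see [11, Fact 1.1 and Corollary 4.4]). *Fix finitely many affine subspaces of a Euclidean space and a number $\bar\mu<2$. Suppose that $w_{t+1}=(1-\mu_t)w_t+\mu_t\Pi_tw_t$, where $\mu_t\in[0,\bar\mu]$ and $\Pi_t$ is the orthogonal projection onto any one of the subspaces. Then $(w_t)$ is bounded.*

## III. Determining the constant for a single hidden layer network

As in [1], the network sums the outputs of $k\ge2$ neurons with weights $w^1,\dots,w^k\in\mathbb R^d$, and the loss is

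$$l(w)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{j=1}^k act(x_i^Tw^j)-y_i\Big)^2.$$

### A. Sigmoid activation

Let $b(p)=p(1-p)$ and $g(p)=p(1-p)(2p-1)$, so that $\sigma'=b(\sigma)$ and $\sigma''=-g(\sigma)$. On $[0,1]$, the function $g$ attains its maximum $\kappa$ at $p^\circ=(3+\sqrt3)/6<4/5$ and decreases afterwards. Define

$$F(t)=\max_{0\le p\le1}\{b(p)^2+(t-p)g(p)\},\qquad G(t)=\max_{0\le p\le1/2}(t-2p)|g(p)|.$$

Each is the maximum of a quartic and is evaluated by solving a cubic. For a label $y$, put

$$M=\max(y,k-y),\qquad \Lambda_k(y)=\max\{F(M),\,kF(M/k)\},\qquad L_k(y)=\max\{\Lambda_k(y),\,G(M)\}.$$

**Lemma 4.** *The function $F$ is convex and $\kappa$-Lipschitz, and $F(t)=F(1-t)$. Its minimum is $F(1/2)=1/16$, for which $p=1/2$ is the only maximizer, and $F(t)>1/16$ for $t\neq1/2$. Also, $2/27\le F(1)<\kappa$.*

*Proof.* $F$ is a maximum of affine functions with slopes in $[-\kappa,\kappa]$. The substitution $p\mapsto1-p$ gives the symmetry. For $t=1/2$, the objective is $(1-\xi^2)(1-3\xi^2)/16$ with $\xi=2p-1$. For $t\ne1/2$, the objective has value $1/16$ and nonzero derivative at $p=1/2$. For $t=1$, it is $p(1-p)^2(3p-1)$. This equals $2/27$ at $p=2/3$ and has maximum $0.07702\ldots$ at $p=(9+\sqrt{33})/24$. ∎

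We begin with one data point.

**Theorem 1.** *For sigmoid activation, $N=1$, every $k\ge2$ and every $y\in\mathbb R$,*

$$\alpha^*=\max\{F(M),\ kF(M/k),\ G(M)\}\,\|x\|^2,\qquad \alpha^+=\max\{F(M),\ kF(M/k)\}\,\|x\|^2.$$

*Proof.* Write $p_j=\sigma(x^Tw^j)$, $S=\sum_jp_j$, $r=y-S$ and $\mathbf b=(b(p_j))_j$. Differentiating twice, as in [1], gives

$$\nabla^2l=P_y(p)\otimes xx^T,\qquad P_y(p)=\mathbf b\mathbf b^T+r\,\mathrm{Diag}(g(p_j)).$$

The vector $p$ ranges over $(0,1)^k$. Put $\Lambda=\Lambda_k(y)$. By continuity, it is enough to prove

$$\max_{p\in[0,1]^k}\lambda_{\max}(P_y(p))=\Lambda,\qquad \min_{p\in[0,1]^k}\lambda_{\min}(P_y(p))=-G(M). \tag{2}$$

We use the symmetry $P_y(p)=P_{k-y}(\mathbf 1-p)$, which preserves $M$ and reverses the sign of $r$.

*Step 1: the values are attained.* By symmetry, take $y=M$. Consider the following points $p$ and unit vectors $u$, with $q$ chosen optimally in each case.

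- For $p=(q,0,\dots,0)$ and $u=e_1$, we get $u^TP_yu=F(M)$.
- For $p=q\mathbf 1$ and $u=\mathbf 1/\sqrt k$, we get $u^TP_yu=kF(M/k)$.
- For $p=(q,q,0,\dots,0)$ and $u=(e_1-e_2)/\sqrt2$, we get $u^TP_yu=-G(M)$.

In the remaining steps, the symmetry is used instead to assume $r\ge0$. For real $n$, let

$$\phi_n(q)=n\,b(q)^2+(y-nq)g(q).$$

Lemma 4 gives $\phi_1\le F(y)\le F(M)$ and $\phi_k\le kF(y/k)=kF(M/k)$. Since $\phi_n$ is affine in $n$,

$$\phi_n(q)\le\Lambda\qquad(1\le n\le k,\ 0\le q\le1). \tag{3}$$

*Step 2: the largest eigenvalue when $S\le4/5$.* By the Cauchy–Schwarz inequality, $(\mathbf b^Tu)^2\le S\sum_jp_j(1-p_j)^2u_j^2$. Hence

$$\lambda_{\max}(P_y)\le\max_j\,[\,Sp_j(1-p_j)^2+rg(p_j)\,].$$

If $p_j\le1/2$, the bracket is at most $\frac45\cdot\frac4{27}<\frac18\le\Lambda$. If $p_j>1/2$, it equals $\phi_n(p_j)$ with $n=S/p_j\in[1,2)$, and (3) applies.

*Step 3: the largest eigenvalue when $S>4/5$.* If $S=k$, then $P_y=0$, so assume $S<k$. For $t\in[0,1]$,

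$$rg(t)\le r\kappa\le(y-p^\circ)g(p^\circ)<F(y)\le\Lambda.$$

Thus $D(t)=\Lambda-rg(t)$ is positive on $[0,1]$. Put $h=b^2/D$. The Cauchy–Schwarz inequality gives

$$u^TP_yu-\Lambda\|u\|^2=(\mathbf b^Tu)^2-\sum_jD(p_j)u_j^2\le\Big(\sum_jh(p_j)-1\Big)\sum_jD(p_j)u_j^2.$$

It therefore suffices to show that $\sum_jh(p_j)\le1$.

Let $\ell$ be a supporting line, at $S/k$, of the least concave majorant of $h$ on $[0,1]$. Then $\ell\ge h$, and $S/k$ lies in the convex hull of the contact set $C=\{t\in[0,1]:\ell(t)=h(t)\}$. Moreover,

$$\sum_jh(p_j)\le k\,\ell(S/k). \tag{4}$$

We claim that $C$ has at most one point in $(0,1)$. The polynomial $Q=\ell D-b^2$ has degree at most four and is nonnegative on $[0,1]$. Two interior zeros $q_1,q_2$ would force $Q=c(t-q_1)^2(t-q_2)^2$ with $c\ge0$, and hence $Q\ge0$ on $\mathbb R$. If $r=0$, this is impossible because $Q$ has leading coefficient $-1$. If $r>0$, the cubic $D$ has a real root outside $[0,1]$, where $Q=-b^2<0$. This proves the claim.

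The set $C$ cannot contain both endpoints, since that would give $\ell=0$. It therefore consists of one interior point $q$ and at most one endpoint. Consequently, for some real $n\in(0,k]$ and some $e\in\{0,1\}$,

$$S=nq+(k-n)e,\qquad k\,\ell(S/k)=n\,h(q).$$

Here $e\in C$ if $n<k$, and we take $e=0$ if $n=k$. The required inequality $nh(q)\le1$ is equivalent to $E:=nb(q)^2+rg(q)\le\Lambda$. There are three cases.

- If $e=0$ and $n\ge1$, then $E=\phi_n(q)\le\Lambda$.
- If $e=0$ and $n<1$, then $4/5<S<q$. Both $b$ and $g$ decrease on $[4/5,1]$, so $E<b(S)^2+rg(S)=\phi_1(S)\le\Lambda$.
- If $e=1$, then $n<k$, and $\ell$ is strictly decreasing because $\ell(1)=0<\ell(q)$. Having $q<1/2$ would give $h(1-q)\ge h(q)=\ell(q)>\ell(1-q)$, which is impossible. Hence $g(q)\ge0$. Since $S\ge kq$, we obtain $E<\phi_k(q)\le\Lambda$.

This proves the first half of (2).

*Step 4: the smallest eigenvalue.* Let $u$ be a unit vector. Put $q_j=\min(p_j,1-p_j)$, $S'=\sum_jq_j$, $v_j=b(q_j)u_j$ and $V=\sum_jv_j$. Since $0\le r\le M-S'$,

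$$-u^TP_yu\le(M-S')\sum_j|g(q_j)|u_j^2-V^2.$$

It suffices to prove

$$\sum_j(2q_j-S')|g(q_j)|u_j^2\le V^2, \tag{5}$$

for then $-u^TP_yu\le\sum_j(M-2q_j)|g(q_j)|u_j^2\le G(M)$.

Indices with $q_j=0$ can be discarded. The left side of (5) is then $\sum_j\chi_j(2q_j-S')v_j^2/q_j$, where $\chi_j=(1-2q_j)/(1-q_j)\in[0,1]$. This is nonpositive unless some index, say $j=1$, has $\Delta:=2q_1-S'>0$.

In that case, every $j\ge2$ satisfies $\chi_j\ge\chi_1$ and $S'-2q_j\ge\Delta$. Also, $q_1=\Delta+\sum_{j\ge2}q_j$ and $v_1=V-\sum_{j\ge2}v_j$, so the Cauchy–Schwarz inequality yields

$$\frac{v_1^2}{q_1}\le\frac{V^2}{\Delta}+\sum_{j\ge2}\frac{v_j^2}{q_j}.$$

The left side of (5) is thus at most $\chi_1\Delta\big(v_1^2/q_1-\sum_{j\ge2}v_j^2/q_j\big)\le V^2$. ∎

The following equality case is needed later.

**Lemma 5.** *We have $\Lambda_k(k/2)=k/16$, and $\lambda_{\max}(P_{k/2}(p))=k/16$ only at $p=\mathbf 1/2$.*

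*Proof.* By Lemma 4, $F(k/2)\le1/16+\kappa(k-1)/2<k/16$. Hence $\Lambda=k/16$, and (3) is strict for $n<k$. All cases in Steps 2 and 3 are then strict, except $n=k$ in Step 3. Equality in that case requires $\phi_k(q)=k/16$, so $q=1/2$. It also requires equality in (4), so every $p_j$ lies in $C$. The $p_j$ have mean $q$, and $C$ has at most one other point, so they all equal $q$. ∎

Bounding the two parts of $P_y$ separately, with the best constants for $\sigma'$ and $\sigma''$, gives $k/16+\kappa M$. This is the type of estimate used in [1] and [3]. By Lemma 4 and $G(M)\le\kappa M$, the exact value is strictly smaller for every $k$ and $y$. The table compares the values for $k=10$ and $\|x\|=1$.

| $y$ | Expression (1) | $k/16+\kappa M$ | Exact $\alpha^+$ | Exact $\alpha^*$ |
|---|---|---|---|---|
| 0 | 1.135 | 1.587 | 0.915 | 0.922 |
| 5 | 1.125 | 1.106 | 0.625 | 0.625 |
| 10 | 0.625 | 1.587 | 0.915 | 0.922 |

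At $y=k$, the coefficient in (1) is $k/16$, whereas $\Lambda_k(k)\ge2k/27$. The first branch of (1) fails there because $|k-y|$ does not bound the residual when $y>k/2$.

Theorem 1 also covers output weights $\pm1$ after a shift of the label, since $-\sigma(z)=\sigma(-z)-1$. For tanh neurons, the identity $\tanh z=2\sigma(2z)-1$ gives $\alpha^*=16L_k((y+k)/2)\|x\|^2$.

We now pass to a data set. With $M_i=\max(y_i,k-y_i)$, define

$$\bar\alpha^+=\lambda_{\max}\langle\Lambda_k(y_i)x_ix_i^T\rangle,\qquad \bar\alpha=\max\big\{\bar\alpha^+,\ \lambda_{\max}\langle G(M_i)x_ix_i^T\rangle\big\}.$$

Only $d\times d$ matrices are involved.

**Theorem 2.** *For sigmoid activation and every data set, $\alpha^+\le\bar\alpha^+$ and $\alpha^*\le\bar\alpha$. Moreover:*

*(a) Both are equalities if the inputs are pairwise orthogonal. They are also equalities if the inputs are linearly independent and the same one of the two terms in $\Lambda_k(y_i)$ is maximal for all $i$.*

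*(b) If all labels lie in $[0,k]$, then for arbitrary inputs,*

$$\frac{k\lambda}{16}\le\alpha^+\le\alpha^*\le\bar\alpha\le\frac{k\lambda}{6\sqrt3}.$$

*In particular, both bounds are within a factor $16\kappa<1.54$ of the true constants.*

*Proof.* The Hessian is $\langle P_{y_i}(p^{(i)})\otimes x_ix_i^T\rangle$, where $p^{(i)}$ lists the activations on $x_i$. By (2),

$$-I_k\otimes\langle G(M_i)x_ix_i^T\rangle\preceq\nabla^2l\preceq I_k\otimes\langle\Lambda_k(y_i)x_ix_i^T\rangle.$$

This gives the two bounds.

(a) For linearly independent inputs, the vectors $p^{(i)}\in(0,1)^k$ can be prescribed separately. If the inputs are orthogonal, the summands of the Hessian act on orthogonal subspaces, and Theorem 1 applies to each. For the second assertion, note that the three vectors $u$ in Step 1 do not depend on the label. Let every $p^{(i)}$ approach an extremizer of the same type. Testing the Hessian on $u\otimes v$ and maximizing over unit vectors $v$ gives equality.

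(b) At $w=0$, the Hessian is $\frac1{16}\mathbf 1\mathbf 1^T\otimes\Sigma$, which gives the lower bound. For $k/2\le M\le k$, Lemma 4 gives $F(M)\le F(1)+\kappa(k-1)<\kappa k$ and $kF(M/k)\le kF(1)<\kappa k$. Finally, $G(M)\le\kappa k$. ∎

The condition in (b) holds whenever the labels come from a teacher network of the same architecture, as in the synthetic experiments of [1]. The average of (1) is at least $k\,\mathrm{tr}(\Sigma)/16$. Under (b), it exceeds $\bar\alpha$ by a factor of at least $0.649\,\mathrm{tr}(\Sigma)/\lambda$, which is $0.649\,d$ for whitened inputs.

The next result shows that the factor 1.54 cannot be brought arbitrarily close to one in polynomial time, unless P = NP.

**Theorem 3.** *For every fixed $k\ge2$, there is $\gamma_k>0$ such that approximating $\alpha^*$ within a factor $1+\gamma_k$ is NP-hard. This holds for rational inputs and labels in $\{k/2,\,11k/20\}$. The same is true for $\alpha^+$.*

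*Proof.* The reduction is given in Appendix A. ∎

### B. ReLU activation

For ReLU, the constant given in [1] equals $k\lambda$. However, the gradient of the empirical loss can jump, and Lemma 1 does not apply. In fact, no positive learning rate guarantees monotone descent. To see this, take the inputs $\pm1$ with both labels $-1$, and let all weights equal $t$. The loss is $((k|t|+1)^2+1)/4$. One step sends a sufficiently small $t>0$ to nearly $-\eta/2$, which increases the loss.

Non-divergence can nevertheless be guaranteed. We take the derivative of ReLU at zero to be zero, and define

$$\Sigma_v=\frac1N\sum_{i:\,x_i^Tv>0}x_ix_i^T,\qquad \alpha_R=k\max_{v\in\mathbb R^d}\lambda_{\max}(\Sigma_v).$$

**Theorem 4.** *For ReLU activation and arbitrary labels, the following hold.*

*(a) The maximum of $\|\nabla^2l\|$ over weights with no zero preactivation is $\alpha_R$, and $k\lambda/2\le\alpha_R\le k\lambda$.*

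*(b) If $0<\eta<2/\alpha_R$, the GD iterates are bounded for every initialization.*

*(c) If the multiset of inputs is invariant under $x\mapsto-x$, then $\alpha_R=k\lambda/2$. For every $\eta>2/\alpha_R$, the loss then tends to infinity from some initialization.*

*Proof.* The argument is given in Appendix B. ∎

Thus, every $\eta<2/(k\lambda)$ is non-divergent on every data set. For symmetric inputs, the exact threshold is $4/(k\lambda)$, four times the rate prescribed in [1]. Part (b) rests on Lemma 3. Related results on repeated projections were applied to the training of rounded networks in [12].

## IV. Bounding the constant for a two hidden layer network

Let $V\in\mathbb R^{d\times k_1}$ and $W\in\mathbb R^{k_1\times k_2}$. The output is $f(x)=\mathbf 1^Tact(W^Tact(V^Tx))$, and the loss is $\frac12\langle(f(x_i)-y_i)^2\rangle$. Following [1], the suprema in Definition 1 are now taken over weights of magnitude at most $\beta$.

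### A. Sigmoid activation

**Theorem 5.** *Let $k_2\ge2$, $L=\max_iL_{k_2}(y_i)$, $\bar M=\max_i\max(y_i,k_2-y_i)$ and $\tau=k_2\beta^2\lambda/16$. Then*

$$\alpha^*\le k_1L(1+\tau)+\bar M\Big(\frac{\sqrt{k_2\lambda}}{16}+\frac{\kappa k_2\beta\lambda}{4}\Big). \tag{6}$$

*If $k_1$ is even, then $\alpha^+\ge\frac{k_1k_2}{16}\max(\frac14,\tau)$. If, in addition, the labels lie in $[0,k_2]$, the ratio of the right side of (6) to $\alpha^+$ is at most*

$$1.54\Big(1+\min(4,1/\tau)+\frac{10}{k_1\beta}\Big).$$

*Proof.* The argument is given in Appendix C. ∎

Under these conditions and $k_1\beta\ge1$, the constant has order $k_1k_2(1+k_2\beta^2\lambda)$ on every data set, up to absolute factors.

### B. ReLU activation

The loss is now piecewise polynomial, and $\alpha^*$ denotes the supremum of $\|\nabla^2l\|$ over the interiors of the pieces. This is the quantity estimated in [1, Theorem 6].

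**Theorem 6.** *Let $A_i=k_1k_2\beta^2\|x_i\|_1$ and $C_i=A_i+\max(A_i-y_i,\,y_i)$. Then*

$$\alpha^*\le\lambda_{\max}\begin{pmatrix}k_1k_2^2\beta^2\lambda&\sqrt{k_2\lambda\langle C_i^2\rangle}\\ \sqrt{k_2\lambda\langle C_i^2\rangle}&k_1k_2\beta^2\langle\|x_i\|_1^2\rangle\end{pmatrix}.$$

*Equality holds if $N=1$ and $y_1\le A_1/2$.*

*Proof.* The argument is given in Appendix D. ∎

For $d=k_1=1$, $k_2=4$, $x=\beta=1$ and $y=0$, the exact value is $10+\sqrt{292}>27$. The expression in [1, Theorem 6] gives 21, so Theorem 6 also corrects that estimate.

## V. Using the constants in a learning rate search

For one sigmoid layer, Lemma 1 and Theorem 2 guarantee monotone descent from every initialization whenever $0<\eta<2/\bar\alpha^+$. For $\eta=1/\bar\alpha^+$, summing the descent inequality gives

$$\min_{t<T}\|\nabla l(w_t)\|^2\le\frac{2\bar\alpha^+\,l(w_0)}{T}.$$

This rate can replace the starting point of the BinarySearch algorithm of [1]. For labels in $[0,k]$, no valid global curvature bound can enlarge it by more than a factor 1.54. A search can still find larger rates that suit a particular initialization. For two sigmoid layers, the descent guarantee from (6) applies as long as the iterates obey the weight bound.

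## VI. Concluding remarks

We determined the optimal constant in the single hidden layer sigmoid theorem of [1]. For data sets with labels in the range of the network, the constant can be approximated within 1.54 and is NP-hard to approximate within $1+\gamma_k$. The best factor achievable in polynomial time remains open, as does the exact constant for two sigmoid layers.

## Appendix A: Proof of Theorem 3

*Constants.* Let $y'=11k/20$. By Lemma 4,

$$F(y')\le\frac1{16}+\kappa\Big(y'-\frac12\Big)<\frac k{16}<kF(11/20).$$

Hence $\Lambda':=\Lambda_k(y')=kF(11/20)$. This value is attained with $u=\mathbf 1/\sqrt k$ and all preactivations equal to a finite number $z^*$. For both labels, $G(M)\le\kappa y'<k/16$.

For $z\in\mathbb R^k$, write $\mu_y(z)=\lambda_{\max}(P_y(\sigma(z)))$. We have $\mu_{y'}(0)=k/16<\Lambda'$. Continuity, Lemma 5 and compactness of $[0,1]^k$ give $\rho,\delta\in(0,1)$, depending only on $k$, such that

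$$\|z\|_\infty\le2\rho\ \Rightarrow\ \mu_{y'}(z)\le\Lambda'-\delta,\qquad \|z\|_\infty>\rho\ \Rightarrow\ \mu_{k/2}(z)\le\frac k{16}-\delta. \tag{7}$$

Put $\Omega=(\Lambda'+k/8)/3$. Taking $z=0$ in (7) shows that $\Omega\ge k/16+\delta/3$.

*Construction.* Take an instance of Lemma 2 with $\varepsilon=\delta/(100k)$. Let it consist of $m$ equations $a_e^T\xi=c_e$ in $n$ unknowns, with coefficients bounded in magnitude by an integer $B\ge1$. Put $T=(n+1)!\,B^n$.

Any subsystem that can be satisfied with all errors smaller than $1/T$ is exactly solvable. Indeed, Cramer's rule gives, for an inconsistent subsystem, an integer vector $\nu$ with $\sum\nu_ea_e=0$, $\sum\nu_ec_e\ne0$ and $\|\nu\|_1\le T$. Errors smaller than $1/T$ would give $1\le|\sum\nu_e(a_e^T\xi-c_e)|<1$.

For each equation, create three inputs of the form $x=(1,\epsilon t)$ with $t\in\mathbb Z^{n+1}$:

- two *equation points*, with $t=\pm T(-c_e,a_e)$ and label $k/2$;
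- one copy of the *anchor*, with $t=(1,0,\dots,0)$ and label $y'$.

Write $w^j=(\psi_j,\omega_j/\epsilon)$ with $\omega_j=(\omega_{j0},\dots,\omega_{jn})$. The preactivations are then $\psi_j+\omega_j^Tt$. Let $\bar P$ be the average of the $3m$ matrices $P_{y_i}(p^{(i)})$.

Each of these matrices has norm at most $\kappa k$. Also, $\|xx^T-e_1e_1^T\|\le3\epsilon\|t\|$ when $\epsilon\|t\|\le1$. A rational $\epsilon>0$ of polynomial bit length therefore ensures

$$\|\nabla^2l-\bar P\otimes e_1e_1^T\|\le\delta/100\quad\text{for all weights}. \tag{8}$$

*First case.* Suppose that $\xi$ satisfies a fraction $1-\varepsilon$ of the equations. Set $\psi_j=0$ and $\omega_j=z^*(1,\xi)$ for every $j$, and take $u=\mathbf 1/\sqrt k$. The form $u^TPu$ equals $\Lambda'$ on the anchors and $k/16$ on the points of satisfied equations. It is at least $-\kappa k$ on the others. Thus $u^T\bar Pu\ge\Omega-\varepsilon k$, and (8) gives

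$$\alpha^*\ge\alpha^+\ge\Omega-\delta/50.$$

*Second case.* Suppose that no real assignment satisfies more than half of the equations. Assume that some weights give $\lambda_{\max}(\bar P)>\Omega-\delta/6$. The average of the numbers $\mu_{y_i}$ then also exceeds $\Omega-\delta/6$. By (2) and (7), the anchor has $\|z\|_\infty>2\rho$, and fewer than $m/2$ equation points have $\|z\|_\infty>\rho$.

Choose $j$ with $|\psi_j+\omega_{j0}|>2\rho$. For more than $m/2$ equations,

$$|\psi_j\pm T\omega_j^T(-c_e,a_e)|\le\rho\quad\text{for both signs}.$$

It follows that $|\psi_j|\le\rho$, $|\omega_{j0}|>\rho$ and $T|\omega_j^T(-c_e,a_e)|\le\rho$. The vector $\xi=(\omega_{j1},\dots,\omega_{jn})/\omega_{j0}$ satisfies these equations with errors smaller than $1/T$. They are therefore simultaneously solvable, a contradiction.

Hence $\lambda_{\max}(\bar P)\le\Omega-\delta/6$ for all weights. By (2), we also have $-\lambda_{\min}(\bar P)<k/16<\Omega-\delta/6$. Now (8) gives

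$$\alpha^+\le\alpha^*\le\Omega-\delta/6+\delta/100.$$

The two cases are separated by a ratio greater than one that depends only on $k$. ∎

## Appendix B: Proof of Theorem 4

(a) Let $J=J(w)$ be the $N\times kd$ matrix whose $i$th row has blocks $\mathbb I_{\{x_i^Tw^j>0\}}x_i^T/\sqrt N$. Away from zero preactivations, $\nabla^2l=J^TJ$. For every $w$ and $u=(u^1,\dots,u^k)$, the Cauchy–Schwarz inequality gives

$$\|Ju\|^2\le k\sum_j(u^j)^T\Sigma_{w^j}u^j\le\alpha_R\|u\|^2.$$

Equality holds when all $w^j$ equal a maximizing $v$ and all $u^j$ equal a top eigenvector of $\Sigma_v$. A small perturbation of $v$ removes zero preactivations and can only enlarge $\Sigma_v$. For such a $v$, we have $\Sigma_v+\Sigma_{-v}=\Sigma$. This proves $k\lambda/2\le\alpha_R\le k\lambda$.

(b) Let $\tilde y=(y_i)_i/\sqrt N$. By homogeneity of ReLU, a GD step is $w\mapsto w-\eta J^T(Jw-\tilde y)$. For each possible $J$, fix orthonormal eigenvectors $v_s$ of $J^TJ$ for its positive eigenvalues $\mu_s$. The vector $J^T\tilde y$ lies in their span. With $c_s=v_s^TJ^T\tilde y/\mu_s$, the step becomes

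$$w\mapsto w-\sum_s\eta\mu_s(v_s^Tw-c_s)v_s.$$

By orthogonality, this is a composition of relaxed projections onto the hyperplanes $\{v_s^Tw=c_s\}$, with parameters $\eta\mu_s\le\eta\alpha_R<2$. Only finitely many matrices $J$ occur, so Lemma 3 applies.

(c) Symmetry gives $\Sigma_v\preceq\Sigma/2$ and $\Sigma_vv=\Sigma v/2$ for all $v$. Together with (a), this yields $\alpha_R=k\lambda/2$. Neurons initialized at a common vector $v$ remain equal and follow

$$v\mapsto\Big(I-\frac{\eta k}2\Sigma\Big)v+\frac\eta N\sum_{i:\,x_i^Tv>0}y_ix_i.$$

The last term is bounded uniformly in $v$. Along a top eigenvector of $\Sigma$, the multiplier is $1-\eta\alpha_R<-1$. This component grows geometrically from a sufficiently large start. The mean squared output $k^2v^T\Sigma v/2$ then tends to infinity, and so does the loss. ∎

## Appendix C: Proof of Theorem 5

Dots denote derivatives along a line with unit direction $(\dot V,\dot W)$. Let $v$ and $w$ be the Frobenius norms of $\dot V$ and $\dot W$, so that $v^2+w^2=1$. For one data point, put $z=V^Tx$, $a=W^T\sigma(z)$ and $\zeta=\|\dot z\|$. Then $\langle\zeta^2\rangle\le\lambda v^2$. The second derivative of the loss of this point is

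$$\dot a^TP_y(\sigma(a))\dot a+(f-y)\sum_m\sigma'(a_m)\ddot a_m. \tag{9}$$

Since $\|W\|\le\beta\sqrt{k_1k_2}$, we have $\|\dot a\|\le\sqrt{k_1}\,w+\beta\sqrt{k_1k_2}\,\zeta/4$. Therefore

$$\langle\|\dot a\|^2\rangle\le k_1(w+\sqrt\tau\,v)^2\le k_1(1+\tau).$$

By (2), the first term of (9) has average magnitude at most $k_1L(1+\tau)$. Next,

$$\ddot a_m=2\sum_j\dot W_{jm}\sigma'(z_j)\dot z_j+\sum_jW_{jm}\sigma''(z_j)\dot z_j^2,$$

so $\sum_m|\ddot a_m|\le\frac12\sqrt{k_2}\,w\zeta+\kappa k_2\beta\zeta^2$. Using $|f-y|\le\bar M$, $\sigma'\le1/4$ and $vw\le1/2$ gives (6).

For the lower bound, take $V=0$ and $W_{jm}=(-1)^j\beta$. Then $z=0$ and $a=0$. A direction that moves only one of the two matrices has $\ddot a=0$, so (9) equals $(\mathbf 1^T\dot a)^2/16$.

- The direction $\dot W_{jm}=1/\sqrt{k_1k_2}$ gives $k_1k_2/64$.
- The direction with columns $\dot V^j=(-1)^je/\sqrt{k_1}$, where $e$ is a unit top eigenvector of $\Sigma$, gives the average $k_1k_2\tau/16$.

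For labels in $[0,k_2]$, we have $L\le\kappa k_2$ and $\bar M\le k_2$. The right side of (6) is then at most

$$\kappa k_1k_2\Big[1+\tau+\frac1{k_1\beta}\Big(\frac{\sqrt\tau}{4\kappa}+4\tau\Big)\Big].$$

Divide by the lower bound, and use $\sqrt\tau\le2\max(\frac14,\tau)$ and $\frac1{2\kappa}+4<10$. ∎

## Appendix D: Proof of Theorem 6

We keep the notation of Appendix C and drop the index $i$. On each piece, $f=\sum_{j,m}\epsilon_j\epsilon'_mW_{jm}z_j$ with fixed $\epsilon_j,\epsilon'_m\in\{0,1\}$. Since $|z_j|\le\beta\|x\|_1$, we have $0\le f\le A$, and hence $|f-y|\le C-A$. Furthermore,

$$|\dot f|\le\sqrt{k_1}\,k_2\beta\zeta+\sqrt{k_1k_2}\,\beta\|x\|_1w,\qquad |\ddot f|\le2\sqrt{k_2}\,\zeta w.$$

It follows that

$$|\dot f^2+(f-y)\ddot f|\le k_1k_2^2\beta^2\zeta^2+2\sqrt{k_2}\,C\zeta w+k_1k_2\beta^2\|x\|_1^2w^2.$$

Average over the data, using $\langle\zeta^2\rangle\le\lambda v^2$ and $\langle C\zeta\rangle\le v\sqrt{\lambda\langle C^2\rangle}$. The result is the quadratic form of the stated matrix at the unit vector $(v,w)$, which proves the bound.

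For $N=1$ and $y\le A/2$, take $V^j=\beta\,\mathrm{sign}(x)$ and $W_{jm}=\beta$. All preactivations are positive, and $f-y=A-y=C-A$. Take

$$\dot V^j=\frac{v\,x}{\sqrt{k_1}\,\|x\|},\qquad \dot W_{jm}=\frac{w}{\sqrt{k_1k_2}},$$

where $(v,w)$ is a nonnegative unit top eigenvector of the matrix. Every inequality above is then an equality. ∎

## References

[1] T. Tholeti and S. Kalyani, "Tune smarter not harder: A principled approach to tuning learning rates for shallow nets," *IEEE Trans. Signal Process.*, vol. 68, pp. 5063–5078, 2020.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] D. Richards and I. Kuzborskij, "Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel," arXiv:2107.12723, 2021.

[4] P. Gopalani and A. Mukherjee, "Global convergence of SGD on two layer neural nets," arXiv:2210.11452, 2022.

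[5] S. Oymak and M. Soltanolkotabi, "Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks," arXiv:1902.04674, 2019.

[6] S. Mu and D. Klabjan, "Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness," arXiv:2608.11479, 2026.

[7] Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, and H. Takahashi, "Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks," arXiv:2604.10202, 2026.

[8] K. Scaman and A. Virmaux, "Lipschitz regularity of deep neural networks: Analysis and efficient estimation," arXiv:1805.10965, 2018.

[9] V. Guruswami and P. Raghavendra, "Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers," *ACM Trans. Comput. Theory*, vol. 1, no. 2, 2009.

[10] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, 1996.

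[11] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544, 2026.

[12] A. Eamaz, "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.
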